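# Optimal incomplete stepped wedge trials when clusters and participants both have a cost

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background*

Numerical searches for efficient incomplete stepped wedge designs tend to find a band of data collection along the diagonal of the design, sometimes with "hot-spots" in the opposite corners. Exact results have covered complete designs, staircases of prescribed shape, and two-period trials.

*Methods*

We consider repeated cross-sectional trials under a linear mixed model with a constant treatment effect, categorical period effects and known variance components. We optimise jointly the proportion of clusters crossing over at each time and the sample size in every cluster-period, up to a cap. Both are treated as continuous. Clusters and participants may each be costed or limited in number.

*Results*

Under block-exchangeable correlation we solve this problem for every number of periods. The solution is a *wrapped staircase*: periods and crossover times alternate around a circle, and each cluster is sampled within a fixed distance of its crossover. It is unique if the cluster-period variance is positive. In that case, without a cap, we obtain a sharp threshold for hot-spots and a simple variance formula below it. Under exponentially decaying correlation and a finite cap, the optimum is again unique, and the clusters sampled in each period form a wrapped band. For block-exchangeable trials with a further cost per visit we give an efficiency guarantee. We also solve a continuous-recruitment version under exchangeable correlation.

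*Conclusions*

In these models the diagonal and the hot-spots are parts of a single band, whose width reflects the relative cost of clusters and participants.

***Keywords:*** cluster randomised, cost efficiency, incomplete design, optimal design, staircase, stepped wedge

## Background

In a stepped wedge trial, clusters are randomised to the time at which they move from control to intervention.[1] When every cluster contributes the same amount of data in every period, and correlation is exchangeable, the best allocation of clusters to crossover times is known.[2–4]

Much less is known when we can also choose where to collect data. Kasza and Forbes found that information is concentrated near the crossovers and in the two off-diagonal corners.[5] Related patterns emerge from algorithms that remove participants or cluster-periods,[6–8] or that reweight cluster-periods by their coefficients in the estimator.[9] Staircase designs, which prescribe a window around each crossover, have been analysed,[10] and their allocations optimised.[11] These studies do not establish the form of the best design among all possibilities.

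Hooper and Girling solved the two-period problem in which the only cost is per cluster-period observed, and conjectured a multi-period solution.[12] They ended with two wider questions. Which design needs the fewest participants if each cluster-period may contribute any number up to a cap? And how should the costs of clusters, periods, visits and participants be traded against each other, subject to limits on their numbers? They noted that the first question degenerates if clusters are free and unlimited.

In this article we solve the problem with costs or limits on clusters and participants, for any number of periods, under their block-exchangeable model. We then consider decaying correlation, a cost per visit (for which our result is approximate), and continuous recruitment.

The proofs start from the duality behind Elfving's theorem.[13,14] The dual problem turns out to be an equioscillation problem for a sum of translates, of the kind studied in approximation theory by Fenton[15] and by Farkas, Nagy and Révész.[16] Our kernels need not be smooth or strictly convex, so we prove what we need directly.

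### *Motivating example*

We adapt the school breakfast trial discussed by Hooper and Girling.[12] Suppose 63 schools are available for four academic years. Up to 50 pupils can be assessed in any school in any year, with different pupils each year, and a school that starts the programme cannot stop. When should each school start, and how many pupils should we assess there each year, to reach the required power with the fewest assessments?

## Optimal multi-period designs

### *Statistical model*

There are $T\ge2$ periods and $K$ clusters. A *sequence* specifies the number of control periods, $\tau\in\{0,\dots,T\}$, and sample sizes $n_1,\dots,n_T\in[0,m]$. Put $z_{\tau t}=-\frac12$ for $t\le\tau$ and $z_{\tau t}=\frac12$ for $t>\tau$. Participant $i$ in period $t$ of cluster $j$ has outcome

$$Y_{ijt}=\beta_t+\theta z_{\tau t}+u_j+v_{jt}+e_{ijt}.\tag{1}$$

The random terms are independent, with mean zero and variances $\sigma_u^2>0$, $\sigma_v^2\ge0$ and $\sigma_e^2>0$. If $\sigma_v^2>0$ we allow $m=\infty$.

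A *design* allocates clusters, in any proportions, to finitely many sequences. We write $\mathrm E$ for the average over clusters, $N$ for the total sample size and $\bar n=N/K$. Let

$$\kappa=1/\sigma_u^2,\qquad w(n)=\frac{n}{\sigma_e^2+n\sigma_v^2}.$$

By generalised least squares, the best linear unbiased estimator has $\operatorname{var}\hat\theta=1/(KI)$, where

$$I=\min_{c\in\mathbb R^T}\ \mathrm E\,\min_{x\in\mathbb R}\Big\{\kappa x^2+\sum_t w(n_t)(z_{\tau t}-c_t+x)^2\Big\}.\tag{2}$$

This is the weighted residual sum of squares of the treatment indicator after adjustment for period and cluster.

### *The optimisation problem*

Call a design *optimal at price $\lambda$* if it maximises $I-\lambda\bar n$. If the maximum is $G$, then every trial satisfies

$$1/\operatorname{var}\hat\theta\le KG+\lambda N,\tag{3}$$

with equality for these designs. They therefore have the smallest variance possible without more clusters or more participants. If a cluster costs $C_0$, a participant costs $C_2>0$, and $G/\lambda=C_0/C_2$, they are also the cheapest way to reach any given precision.

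Conversely, suppose a design minimises the variance for given $K$ and $N$, or minimises $C_0K+C_2N$ for given precision, with or without a limit on $K$. Then either it is as precise as the best design that samples everyone in its $K$ clusters, which is the known case, or it is optimal at some price $0<\lambda<1/(4\sigma_e^2)$. This and all subsequent results are proved in the Appendix.

We express the price through

$$\gamma=\sigma_e\sqrt\lambda,\qquad\delta=\tfrac12-\gamma\in(0,\tfrac12).$$

The net value of a cluster-period with residual $r$ is

$$\varphi(r)=\max_{0\le n\le m}\{w(n)r^2-\lambda n\}.$$

Define

$$F_\tau(x)=\kappa x^2+\sum_t\varphi(z_{\tau t}-c_t+x),\qquad G_\tau(c)=\min_xF_\tau(x),$$

and let $x_\tau$ be the minimiser. Finally, let $\|y\|$ be the distance from $y$ to the nearest integer, which measures distance on a circle of circumference one.

### *Solution*

**Theorem 1.** *Assume model (1), and let $0<\delta<\frac12$.*

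*(a) The equations $G_0(c)=\dots=G_T(c)$ have exactly one solution with $c_{T+1-t}=-c_t$. It is the unique minimiser of the convex function $\max_\tau G_\tau(c)$. The common value is $G$, and*

$$-\tfrac12\le x_0<c_1<x_1<\dots<c_T<x_T\le\tfrac12.\tag{4}$$

*(b) There is a design optimal at price $\lambda$ with one sequence for each $\tau=0,\dots,T$. With $d_{\tau t}=\|x_\tau-c_t\|$, its sample sizes when $\sigma_v^2>0$ are*

$$n_{\tau t}=\min\Big\{m,\ \frac{\sigma_e^2}{\sigma_v^2}\,\frac{(\delta-d_{\tau t})_+}{\gamma}\Big\}.\tag{5}$$

*When $\sigma_v^2=0$ they are $m$ if $d_{\tau t}<\delta$ and zero if $d_{\tau t}>\delta$. Any with $d_{\tau t}=\delta$ are then chosen, with $n_{T-\tau,T+1-t}=n_{\tau t}$, to satisfy the first equation in (6).*

*(c) Put $r_{\tau t}=z_{\tau t}-c_t+x_\tau$ and $a_{\tau t}=w(n_{\tau t})r_{\tau t}$, and let $p_\tau$ be the proportion of clusters in sequence $\tau$. Then*

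$$\kappa x_\tau+\sum_ta_{\tau t}=0\quad\text{for all }\tau,\qquad\sum_\tau p_\tau a_{\tau t}=0\quad\text{for all }t.\tag{6}$$

*These equations determine the proportions, and all of them are positive. Each sequence samples the periods adjacent to its crossover.*

*(d) If $\sigma_v^2>0$, no other design is optimal at this price.*

We call this design a *wrapped staircase*. By (4), periods and crossover times alternate around the circle. Each sequence samples the periods on an arc of half-width $\delta$, and its sample size does not increase with distance from the crossover.

We call a sampled cluster-period a *hot-spot* if $|x_\tau-c_t|>\frac12$, so that it is reached across the join in the circle. The estimator gives each cluster-period mean the coefficient $a_{\tau t}/(KI)$. Hot-spots are therefore exactly the control observations with positive coefficients and the intervention observations with negative ones.

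### *Solution without a cap*

Suppose $\sigma_v^2>0$ and $m=\infty$. The following design also solves any capped problem whose cap it respects. Put $\omega=\sigma_v^2/\sigma_u^2$.

**Theorem 2.** *There is exactly one set of points $\hat c_1<\dots<\hat c_T$, symmetric about zero, for which*

$$\hat U(x)=\omega x^2+\sum_t(1-|x-\hat c_t|)_+^2$$

*attains its global minimum in each of the $T+1$ open intervals into which they divide the line. Let the minimum be $g$, attained at $\hat x_0<\dots<\hat x_T$. Put $\sigma_T^2=\sigma_v^2/g$ and $\ell=\hat x_T-\hat c_1$.*

*(a) If $(\ell-1)\bar n\sigma_T^2\le2\sigma_e^2$, the optimal design for given $K$ and $N$ has no hot-spots. Its proportions depend only on $T$ and $\omega$, and*

$$n_{\tau t}=\frac{\bar n}{g}\,(1-|\hat x_\tau-\hat c_t|)_+,\qquad\operatorname{var}\hat\theta=\frac{4\sigma_e^2}{N}+\frac{4\sigma_T^2}{K}.\tag{7}$$

*(b) Otherwise, any optimal design has hot-spots.*

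*(c) For every $T$, $\sigma_T^2\ge(2\sigma_u\sigma_v^2/T)^{2/3}$. The ratio of the two sides tends to one as $T\to\infty$.*

### *Decaying correlation*

Now let the vector $(u_j+v_{jt})_t$ have any positive definite covariance matrix whose inverse has non-positive off-diagonal entries and positive row sums. This includes

$$\operatorname{cov}(u_j+v_{js},\,u_j+v_{jt})=\sigma_u^2+\sigma_v^2\alpha^{|t-s|},\qquad\sigma_u^2\ge0,\ \sigma_v^2>0,\ 0\le\alpha<1.\tag{8}$$

**Theorem 3.** *Under this model, let $m<\infty$ and $0<\delta<\frac12$.*

*(a) Fix any allocation of clusters to crossover times. Exactly one choice of sample sizes maximises $I-\lambda\bar n$, and it treats clusters with the same $\tau$ alike. In period $t$, list the values of $\tau$ in use in the order*

$$t,\ t+1,\ \dots,\ T,\ 0,\ 1,\ \dots,\ t-1.$$

*Along this list $n_{\tau t}$ is first non-increasing and then non-decreasing. If period $t$ has any data, the first and last sequences on the list are both sampled.*

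*(b) If the allocation is also free, exactly one design is optimal at price $\lambda$. It has the form in (a).*

Part (a) covers the conventional stepped wedge with equal numbers of clusters at each step.

### *A cost per visit*

Return to model (1), with a finite integer cap, and require whole numbers of participants. Suppose a cluster costs $C_0>0$, and a visit that assesses $n\ge1$ participants costs $C_1+C_2n$. Here $C_1,C_2\ge0$ are not both zero. The number of clusters is unrestricted.

We replace the visit cost by its lower convex envelope as a function of $w(n)$. The construction of Theorem 1 applies to this cost, and we round its sample sizes as described in the Appendix.

**Theorem 4.** *The rounded design visits every cluster-period with $d_{\tau t}<\delta$ and none with $d_{\tau t}>\delta$, for some $\delta$ and points satisfying (4). Suppose its clusters each receive at least $k\ge1$ visits, and $\bar k$ on average. Then its cost for any given precision is at most*

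$$1+\frac1{4k\bar k}$$

*times the minimum over all designs.*

For example, if every cluster in the rounded design has five or more visits, the design is within 1% of optimal.

### *Continuous recruitment*

Suppose $\sigma_v^2=0$, and that $M$ eligible individuals per cluster present at a constant rate over $0\le t\le1$, with an arbitrary time trend. A sequence is now a crossover time $\tau\in[0,1]$ and a sampling fraction $w(t)\in[0,1]$. A design is any distribution of sequences. With $q=\sigma_e^2/(M\sigma_u^2)$, the continuous analogue of (2) is $I=MJ/\sigma_e^2$, where

$$J=\inf_{c(\cdot)}\mathrm E\min_x\Big\{qx^2+\int_0^1w(t)\{z_{\tau t}-c(t)+x\}^2dt\Big\}.\tag{9}$$

Let $f=N/(KM)$ be the overall fraction sampled.

The solution can be written in terms of a random walk on the circle. Each step is drawn uniformly from $(-\frac12,\frac12)$, and shortened to length $\delta$ if it is longer. Let $D(y)$ be the expected number of steps needed to leave the arc $(-b,b)$ from $y$. There is a unique $b\in(0,\frac12)$ with $q\int_{-b}^bD=1$. Define $c(t)$ by

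$$t=q\int_{-b}^{c(t)}D(y)\,dy.$$

Start the walk at $b$ or $-b$ with equal probability. Let $\pi$ be its expected occupation measure, counting the start and every later position before it first lands outside $(-b,b)$, scaled to total mass one.

**Theorem 5.** *(a) For $0<\delta\le\frac12$, the following design maximises $J-\gamma^2f$. Give $c(\tau)$ the distribution $\pi$, and recruit everyone at times with $\|c(t)-c(\tau)\|<\delta$ and nobody at other times.*

*(b) Let $J^*(f)$ be the supremum of $J$ when the fraction sampled is at most $f$, where $0<f\le1$. Then*

$$\frac{1-(1-f)^3}{12}\le J^*(f)\le\frac{1-(1-f)^3+q}{12}.\tag{10}$$

*(c) For fixed $q$, as $f\to0$ the optimal variance is*

$$\frac{4\sigma_e^2}N+\{3+o(1)\}\,\frac{f^2\sigma_u^2}K.$$

## Discussion

### *Optimal designs*

The circle explains the hot-spots. The all-control and all-intervention sequences differ by a constant, which a large cluster effect can absorb. As clustering strengthens these two sequences become neighbours, and a band that leaves one edge of the design re-enters at the other. Theorem 3 shows that, within each period, this ordering survives a decay in correlation.

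Equation (7) is the usual variance for a parallel cluster randomised trial, with $\sigma_T^2$ in place of the between-cluster variance. The familiar square-root rule[17] therefore carries over. The cheapest mean cluster size is

$$\bar n=\frac{\sigma_e}{\sigma_T}\sqrt{C_0/C_2},$$

provided this satisfies the condition in Theorem 2(a) and the design respects the cap. A cost per period can be handled by comparing values of $T$, and Theorem 2(c) shows what extra periods buy.

### *A simple design choice*

With continuous recruitment, a simple design achieves at least the lower bound in (10). Spread the crossovers uniformly, and recruit in a window of length $f$ centred on each. Where a window overruns one end of the trial, continue it at the other end. This loses at most $q/12$ in $J$. In the limit of strong clustering ($q\to0$) it is optimal, and half of the participants supply seven-eighths of the precision of the best complete design.

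### *Motivating example*

Take $\sigma_u^2=0.016$, $\sigma_v^2=0.004$ and $\sigma_e^2=0.98$. With 50 pupils per visit these reproduce the correlation of 0.404 between cluster-period means quoted by Hooper and Girling.[12] We use their target of 80% power at the 5% level for an effect of 0.11.

For $T=4$, the points $\hat c_t$ are $\pm0.336$ and $\pm1.099$, and the points $\hat x_\tau$ are $0$, $\pm0.646$ and $\pm1.679$. Hence $g=0.881$ and $\sigma_T^2=0.00454$. By (7), the 63 schools need about 3,130 pupils, arranged as in Table 1(a). A complete four-year design with equal cluster-period sizes and the best allocation of schools needs about 5,030. Table 1(b) shows the band wrapping round under stronger clustering.

**Table 1.** *Optimal four-period designs, with sample sizes rounded for display. Bold denotes intervention and X denotes no data collection. (a) The motivating example. (b) $\sigma_u^2=0.16$, $\sigma_v^2=0.04$, $\sigma_e^2=0.8$ and $\delta=\frac13$. Both have about 50 participants per cluster.*

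| $\tau$ | (a) $p_\tau$ | (a) Periods 1–4 | (b) $p_\tau$ | (b) Periods 1–4 |
|---|---|---|---|---|
| 0 | 0.232 | **24**, X, X, X | 0.157 | **26**, X, X, **13** |
| 1 | 0.178 | 31, **39**, **1**, X | 0.239 | 25, **28**, **3**, X |
| 2 | 0.180 | X, 37, **37**, X | 0.208 | 1, 28, **28**, **1** |
| 3 | 0.178 | X, 1, 39, **31** | 0.239 | X, 3, 28, **25** |
| 4 | 0.232 | X, X, X, 24 | 0.157 | 13, X, X, 26 |

### *Further reflections*

Allocation proportions must be rounded in practice, and the variance components must be guessed in advance. Hot-spots also rely heavily on the treatment effect being constant, since they give some intervention observations negative weight.

Two results are less complete than Theorem 1. Under decay we have not shown that every crossover time is used, or that each sequence samples a single arc of periods. With a cost per visit our guarantee is strong only when clusters receive several visits. In particular we do not address the conjecture of Hooper and Girling, in which clusters are free.

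## Appendix: Proofs

### *Reduction to a price*

Let $I^*(n)$ be the supremum of $I$ over designs with $\bar n\le n$. By (2), $I$ is concave under mixing of designs, so $I^*$ is concave and non-decreasing. A solution of any of the stated problems has $I=I^*(\bar n)$. Otherwise a more informative design, diluted if necessary with unsampled clusters, would improve on it. Unless $I=\sup I^*$, a supporting line to $I^*$ at $\bar n$ has slope $\lambda>0$, and the design is optimal at that price.

Comparison with the empty design gives $\lambda\bar n\le I$. Putting $c=0$ and $x=0$ in (2) gives $I\le\bar n/(4\sigma_e^2)$. Equality would require control and intervention weights to balance in every period and every cluster. Some cluster would then be sampled under the intervention in the first period with data, and that cluster has no control data. Hence $\lambda<1/(4\sigma_e^2)$.

### *Proof of Theorem 1*

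We treat $w$ as the design variable. Its cost, $H(w)=\sigma_e^2w/(1-\sigma_v^2w)$, is the sample size. We use only that $H$ is convex, $H(0)=0$, $\gamma^2=\lambda H'(0)\in(0,\frac14)$, and the maximum below is attained locally on a compact range of $w$. Thus the proof also covers the cost needed for Theorem 4. Write $\bar H=\mathrm E\sum_tH(w_t)$.

Let $\Omega(r)$ be the interval of maximisers in $\varphi(r)=\max_w\{wr^2-\lambda H(w)\}$. The function $\varphi$ is even and convex. It vanishes on $[-\gamma,\gamma]$ and is strictly increasing beyond $\gamma$. Its subgradients at $r$ are $2wr$ for $w\in\Omega(r)$. Maximisers are non-decreasing in $|r|$, zero for $|r|<\gamma$, and positive for $|r|>\gamma$. Consequently, for $w\in\Omega(r)$ and $w'\in\Omega(r')$,

$$r<r'\ \Longrightarrow\ wr\le w'r',\quad\text{with equality only if }w=w'=0.\tag{11}$$

For any design and any $c$, substituting $c$ and $x_\tau$ in (2) gives

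$$I-\lambda\bar H\le\mathrm E\,G_\tau(c).\tag{12}$$

Equality holds exactly when $c$ and the $x_\tau$ attain the minima in (2) and every sequence has $w_t\in\Omega(r_{\tau t})$.

*Step 1: equal values.* We have

$$F_t(x)-F_{t-1}(x)=\varphi(\tfrac12+c_t-x)-\varphi(\tfrac12-c_t+x),\tag{13}$$

which has the sign of $c_t-x$. Restrict to vectors with $c_{T+1-t}=-c_t$. Then $G_\tau=G_{T-\tau}$, so it is enough to solve $G_t=G_{t-1}$ for $1\le t\le\lfloor T/2\rfloor$.

Put $B=T\varphi'(\frac12+)/(2\kappa)$, and suppose all $|c_t|\le B$. For $x>B$ every residual exceeds $-\frac12$, so $F_\tau$ is strictly increasing there. With the mirror argument this gives $|x_\tau|\le B$. If $c_t=B$, then by (13)

$$G_t-G_{t-1}\ge F_t(x_t)-F_{t-1}(x_t)\ge0.$$

Similarly $G_t-G_{t-1}\le0$ if $c_t=-B$. The Poincaré–Miranda theorem states that a continuous map on a cube has a zero if each component is non-positive on one of its two corresponding faces and non-negative on the other. So a solution exists. Fix one, and call the common value $G$.

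*Step 2: interlacing.* Evaluating (13) at $x_{t-1}$ and $x_t$ gives $x_{t-1}\le c_t\le x_t$. Also $F_T(x+1)=F_0(x)+\kappa(2x+1)$. Taking $x=x_0$ gives $x_0\ge-\frac12$, and symmetry gives $x_T\le\frac12$.

To obtain the strict inequalities, define on the circle

$$U(x)=\kappa\|x\|^2+\sum_t\varphi(\tfrac12-\|x-c_t\|).$$

On $[-\frac12,\frac12]$ this equals $\min_\tau F_\tau$. Its minimum is therefore $G$, attained at every $x_\tau$.

Let $y$ be a point of the circle occupied by the largest number, $\mu$, of the $c_t$. Those terms contribute $-2\mu\varphi'(\frac12-)$ to the jump in $U'$ at $y$. Each other occupied point contributes at most $\mu$ times the jump in $\varphi'$ at its own residual. These residuals, $\frac12-\{(c_t-y)\bmod1\}$, are distinct points of $(-\frac12,\frac12)$.

The total increase of $\varphi'$ over that interval is $2\varphi'(\frac12-)$. Not all of it comes from jumps, because $\varphi'(r)=2wr$ with $w$ positive and non-decreasing on $(\gamma,\frac12)$. The term $\kappa\|x\|^2$ contributes no upward jump. Hence $U'$ jumps strictly downwards at $y$, and $y$ is not a minimum.

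If $\mu\ge2$, weak interlacing puts some $x_\tau$ at $y$, a contradiction. So $\mu=1$, the argument applies at every $c_t$, and (4) follows. In particular $G\ge\kappa x_T^2>0$ and $|r_{\tau t}|=\frac12-d_{\tau t}$.

*Step 3: construction.* Since $x_\tau$ minimises $F_\tau$, there are $w_{\tau t}\in\Omega(r_{\tau t})$ satisfying the first equation in (6). Averaging with the mirror image, we may take $a_{T-\tau,T+1-t}=-a_{\tau t}$. For the cost per participant, maximising $w(n)r^2-\lambda n$ gives the sample sizes in (b).

Define

$$L_{\tau j}=a_{\tau j}-a_{\tau,j+1}\quad(1\le j<T),\qquad L_{\tau0}=a_{\tau T}-a_{\tau1}.$$

Each row of $L$ sums to zero. By (4), $r_{\tau t}$ strictly decreases as $t$ runs through $\tau+1,\dots,T,1,\dots,\tau$. So (11) gives $L_{\tau j}\ge0$ unless $j\equiv\tau\pmod T$.

Merge rows $0$ and $T$ by averaging them. The result is the generator of a Markov chain on the integers modulo $T$, invariant under $j\mapsto-j$. It has a stationary distribution, which we may symmetrise. Divide the mass of state $0$ equally between $\tau=0$ and $\tau=T$ to obtain $p$.

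Stationarity says that $\sum_\tau p_\tau a_{\tau t}$ does not depend on $t$. It changes sign under $t\mapsto T+1-t$, so it is zero. Thus (6) holds. These are the normal equations of (2), so the design attains equality in (12). It is optimal, with value $G$.

*Step 4: positivity.* First, every period has data. If not, then since $G>0$ there are adjacent periods $s$ and $t$ with $s$ empty and $t$ not. Move all data from $t$ to $s$, shifting crossovers where necessary to preserve treatment status. This leaves $I$ and $\bar H$ unchanged, so the new design is optimal, and $c$ minimises (2) for it too. The objective in (2) is strictly convex in the coordinates of non-empty periods. Therefore $c_s=c_t$, contradicting (4).

Now suppose state $j$ has probability zero. The terms in $\sum_\tau p_\tau L_{\tau j}=0$ are then non-negative, so all vanish. By (11), the two periods compared in column $j$ are empty, which is impossible. Hence every $p_\tau>0$.

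If sequence $\tau\ge1$ did not sample period $\tau$, we could relabel it $\tau-1$ without changing its data. Equality in (12) would then force $x_\tau=x_{\tau-1}$, contradicting (4). Period $\tau+1$ is dealt with in the same way.

*Step 5: uniqueness.* Consider the $T\times T$ matrix with entries $a_{jt}-a_{j-1,t}$. Its off-diagonal entries are non-negative, by (4) and (11). Its row sums are $-\kappa(x_j-x_{j-1})<0$. It is strictly diagonally dominant, and so non-singular. Thus $(a_{\tau t})$ has rank $T$, and (6) determines $p$.

If $\sigma_v^2>0$, each $\Omega(r)$ is a single point. Equality in (12) then forces any optimal design to use our sequences and to satisfy (6), which proves (d).

Finally, (12) gives $\max_\tau G_\tau(c')\ge G$ for all $c'$. Equality requires $c'$ to minimise (2) for our design. That design has data in every period, so $c'=c$. Since this applies to any solution from Step 1, the solution is unique. ∎

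### *Proof of Theorem 2*

Here $\varphi(r)=(|r|-\gamma)_+^2/\sigma_v^2$. There are no hot-spots exactly when $x_T-c_1\le1-\delta$. For interlacing symmetric points with this property,

$$\sigma_v^2F_\tau(x_\tau)=\omega x_\tau^2+\sum_t(\delta-|x_\tau-c_t|)_+^2,\qquad\sigma_v^2a_{\tau t}=2z_{\tau t}(\delta-|x_\tau-c_t|)_+.$$

The equal-value conditions and (6) are homogeneous in $(\delta,c,x)$. Rescaling a solution therefore gives another solution, as long as $x_T-c_1\le1-\delta$ continues to hold.

By (6), $x_T\le T\delta/\omega$, so there are no hot-spots when $\delta$ is small. Dividing such a solution by $\delta$ gives $\hat c$ and $\hat x$, because $\hat U$ is convex on each interval and stationary at $\hat x_\tau$. Conversely, any $\hat c$ as in the theorem scales down to a solution, so $\hat c$ is unique. By Theorem 1(a), hot-spots are absent exactly when $\delta(\ell+1)\le1$, and then $(c,x)=\delta(\hat c,\hat x)$. The proportions do not depend on $\delta$ in this range.

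Put $h=\sum_{\tau,t}p_\tau(1-|\hat x_\tau-\hat c_t|)_+$. Equations (2) and (6) give

$$I=\sum_{\tau,t}p_\tau a_{\tau t}z_{\tau t},\tag{14}$$

so $I=\delta h/(2\sigma_v^2)$. Also $I=G+\lambda\bar n=(\delta^2g+\gamma\delta h)/\sigma_v^2$. Hence $h=g$, and

$$\bar n=\frac{\sigma_e^2\delta}{\sigma_T^2\gamma},\qquad\frac1I=\frac{2\sigma_T^2}{\delta}=4\sigma_T^2+\frac{4\sigma_e^2}{\bar n}.$$

The condition $\delta(\ell+1)\le1$ is equivalent to $\delta(\ell-1)\le2\gamma$, which is the condition in (a). This proves (a).

Without a cap, enlarging all samples strictly increases a positive $I$. An optimal design with larger $\bar n$ is therefore optimal at some positive price. That price must have $\delta(\ell+1)>1$, which proves (b).

For (c), let $V(x)=\hat U(x)-\omega x^2$, so that $\int V=2T/3$. Since $V\ge(g-\omega x^2)_+$,

$$\tfrac43g^{3/2}\omega^{-1/2}\le\tfrac23T.$$

This is the stated inequality. In the other direction, $\hat U'$ jumps by $-4$ at each $\hat c_t$, from a non-negative value to a non-positive one. So $|\hat U'|\le4$ on $[\hat x_0,\hat x_T]$. As $\hat U''\ge2\omega$ between the $\hat c_t$, we have $\hat U\le g+4/\omega$ there. Outside that interval $V\le g$, and $V$ vanishes at distances greater than one from it. Thus

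$$\tfrac23T\le\tfrac43(g+4/\omega)^{3/2}\omega^{-1/2}+2g,$$

and the limit follows. ∎

### *Proof of Theorem 3*

Let $P$ be the inverse covariance matrix. For (8) with $\sigma_u^2=0$ it is tridiagonal with the required signs. By the Sherman–Morrison formula, adding $\sigma_u^2$ subtracts a non-negative multiple of $(P\mathbf1)(P\mathbf1)^{\mathsf T}$ and multiplies the row sums by a positive constant. So (8) satisfies the assumption.

Formula (2) now holds with $w=n/\sigma_e^2$, a vector $x\in\mathbb R^T$, the penalty $x^{\mathsf T}Px$, and residuals $r_{\tau t}=z_{\tau t}-c_t+x_{\tau t}$. We have $\varphi(r)=m(r^2-\gamma^2)_+/\sigma_e^2$, and (11) and (12) still hold.

For a fixed allocation, the convex function $\sum_\tau p_\tau F_\tau(x_\tau)$ is coercive in $c$ and the $x_\tau$ in use. At a minimum there are $w_{\tau t}\in\Omega(r_{\tau t})$ such that $a_{\tau t}=w_{\tau t}r_{\tau t}$ satisfies

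$$Px_\tau+a_\tau=0,\qquad\sum_\tau p_\tau a_\tau=0.\tag{15}$$

This design attains (12), so it is optimal for the allocation. Any other optimum must also attain (12). Each of its sequences then has $w_tr_{\tau t}=-(Px_\tau)_t$, and $w_t=0$ where $r_{\tau t}=0$. This determines $w$.

For unused $\tau$, let $x_\tau$ minimise $F_\tau$ and put $a_\tau=-Px_\tau$. Take any $\tau<\tau'$, and put $y=x_{\tau'}-x_\tau$. Then

$$a_{\tau t}-a_{\tau't}=(Py)_t=y_t(P\mathbf1)_t+\sum_{s\ne t}P_{ts}(y_s-y_t).\tag{16}$$

If the smallest coordinate $y_t$ were negative, (16) would be negative although $r_{\tau't}<r_{\tau t}$. If the largest exceeded one, (16) would be positive although $r_{\tau't}>r_{\tau t}$. Both contradict (11), so $0\le y\le1$.

Suppose the two sequences have the same treatment status in period $t$. Then $r_{\tau't}-r_{\tau t}=y_t\ge0$. Also $a_{\tau't}\ge a_{\tau t}$, by (11) if $y_t>0$ and by (16) if $y_t=0$. If instead $\tau<t\le\tau'$, then $r_{\tau't}-r_{\tau t}=y_t-1\le0$, and in the same way $a_{\tau't}\le a_{\tau t}$.

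So both $r_{\tau t}$ and $a_{\tau t}$ are non-decreasing along the list. The weight $w$ is monotone in $|r|$, and equals $a/r$ where non-zero residuals tie. It is therefore non-increasing while $r\le0$ and non-decreasing afterwards. If the period has data, (15) requires coefficients of both signs, so both ends of the list are sampled. This proves (a).

The optimal value for allocation $p$ is an infimum of linear functions of $p$, so it attains a maximum on the simplex. Suppose two designs are optimal. By concavity so is their equal mixture. By (a) they share its sample sizes, and its minimiser in (2) must minimise for each of them. Both allocations therefore satisfy (15) with the same $a$.

The matrix $(a_{jt}-a_{j-1,t})$ has non-negative off-diagonal entries. Its row sums are $-(P\mathbf1)^{\mathsf T}(x_j-x_{j-1})$, which are negative unless $x_j=x_{j-1}$. In that event $a_{jj}=a_{j-1,j}$, and (11) would put two residuals that differ by one inside $[-\gamma,\gamma]$. This is impossible. So $a$ has rank $T$, and the allocations agree. ∎

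### *Proof of Theorem 4*

Let $H$ be the lower convex envelope of $(0,0)$ and the points $(w(n),C_1+C_2n)$, $1\le n\le m$. Let $\lambda$ be the supremum of $I/(C_0+\bar H)$ when $w$ is continuous. No actual design gives more precision per unit cost than $\lambda$.

We have $\sup(I-\lambda\bar H)=\lambda C_0>0$. Since $I\le\bar H/\{4H'(0)\}$, it follows that $\gamma^2=\lambda H'(0)<\frac14$. The proof of Theorem 1 supplies a design with $I=\lambda(C_0+\bar H)$, and with $\delta=\frac12-\gamma$.

We round this design in two stages. The weights for sequence $\tau$ lie in the polytope

$$\Big\{w:\ w_t\in\Omega(r_{\tau t}),\ \ \sum_tw_tr_{\tau t}=-\kappa x_\tau\Big\}.$$

First express them as a mixture of its vertices. A vertex $w^*$ has at most one coordinate that is not an endpoint of its interval. Then split that coordinate between the two endpoints, preserving its mean. Endpoints are vertices of $H$, so they correspond to whole sample sizes whose true cost equals $H$. The mean cost is unchanged, and the visits are as stated.

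Fix a vertex $w^*$. Let $w$ be its rounded version and $w^-$ its rounded-down version. Put

$$A=\sum_tw^-_t,\qquad\zeta=\sum_t(w_t-w^*_t)r_{\tau t},\qquad\eta=\frac{\zeta}{\kappa+A}.$$

Give the cluster-period means the coefficients $a'_t/(KI)$, where $a'_t=w_tr_{\tau t}-w_t^-\eta$. Since $\eta$ has mean zero, the $a'_t$ average to $a_{\tau t}$ over clusters with crossover $\tau$. The estimator is therefore unbiased, by (6) and (14).

Now $\sum_ta'_t=\kappa(\eta-x_\tau)$ and $w^-\le w$. Averaging over the rounding, and omitting unsampled periods,

$$\mathrm E\Big\{\sum_t\frac{a_t'^2}{w_t}+\frac{(\sum_ta'_t)^2}{\kappa}\Big\}\le\kappa x_\tau^2+\sum_tw^*_tr_{\tau t}^2+\frac{\mathrm E\zeta^2}{\kappa+A}.$$

The left side is $(KI)^2$ times the mean variance contributed by one of these clusters. The first two terms on the right average to $I$ over the design.

Let $w_0=w(n_0)$ be the first positive vertex of $H$, so that $w_0\gamma^2=\lambda(C_1+C_2n_0)$. If the rounded coordinate has residual $r$ and an interval of length $\Delta$, then $\mathrm E\zeta^2\le\Delta^2r^2/4$. On the first segment of $H$, $\Delta=w_0$ and $r^2=\gamma^2$. Further segments exist only if $\sigma_v^2>0$ and $C_2>0$, and they join consecutive sample sizes. On them $\Delta\le w_0$ and $\Delta r^2=\lambda C_2\le w_0\gamma^2$.

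In every case $\mathrm E\zeta^2\le w_0^2\gamma^2/4$. Also $A\ge kw_0$ and $I\ge\lambda\bar H\ge\bar kw_0\gamma^2$. Hence

$$\operatorname{var}\hat\theta\le\frac1{KI}\Big(1+\frac1{4k\bar k}\Big).$$

Since $KI$ is $\lambda$ times the total cost, the result follows. ∎

### *Proof of Theorem 5*

For $b<\frac12$ the function $D$ is bounded. From a uniform starting point the walk almost surely avoids any given point. By dominated and monotone convergence, $\int_{-b}^bD$ increases continuously and strictly from $0$ to $\infty$. So $b$ is well defined.

Put $\varphi(r)=(r^2-\gamma^2)_+$ and $W(y)=\varphi(\frac12-\|y\|)$. Let $S$ be the law of a step, which has density one on $(-\delta,\delta)$ and mass $\gamma$ at each of $\pm\delta$. Differentiating on the circle, in the sense of distributions,

$$W''=2(S-\varepsilon_0),$$

where $\varepsilon_0$ is the unit mass at zero.

Set $D=0$ outside $(-b,b)$. Inside, $D=1+S*D$. For $|x|\le\frac12$ define

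$$U(x)=qx^2+\int_0^1W\{x-c(t)\}\,dt=qx^2+q(W*D)(x).$$

This is even and continuously differentiable. Its second derivative, $2q(1+S*D-D)$, is zero inside the arc and positive outside. So $U$ equals a constant $G$ on $[-b,b]$, and $U\ge G$ elsewhere. Substituting $c(\cdot)$ and $x=c(\tau)$ in (9) gives $J-\gamma^2f\le G$ for every design.

The proposed design samples exactly where $r^2>\gamma^2$, so it remains to check its normal equations. Those for $x$ read $U'(x)=0$, which holds on $[-b,b]$. Those for $c(t)$ read $(W*\pi)'\{c(t)\}=0$ for almost every $t$. By construction $\pi=S*\pi$ on $(-b,b)$. So $W*\pi$ is linear there and, being even, constant. This proves (a). (Positive equalising measures for convex kernels on an interval go back to Hájek.[18])

For the upper bound in (10), take $\delta=f/2$ and use $G\le\int_{-1/2}^{1/2}U=q/12+\int W$, together with

$$\int W+\gamma^2f=2\int_0^{f/2}(\tfrac12-y)^2dy=\frac{1-(1-f)^3}{12}.$$

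For the lower bound, take $\tau$ uniform and recruit where $\|t-\tau\|<f/2$. When $q=0$, the choices $c(t)=t-\frac12$ and $x=\tau-\frac12$ solve the normal equations, and $J$ equals the displayed value. Increasing $q$ cannot reduce $J$. This proves (b).

For (c), a step has variance $s^2=\delta^2-4\delta^3/3$. The walk leaves the arc no sooner than it would on the line. Wald's identity therefore gives $D(y)\ge(b^2-y^2)/s^2$, so $b\le b_0=\{3s^2/(4q)\}^{1/3}$.

For small $\delta$ the walk cannot then jump over the complement of the arc. Wald's identity now gives $D(y)\le\{(b+\delta)^2-y^2\}/s^2$, so $b+\delta\ge b_0$. Moreover

$$qb^2\le U(b)=G\le U(b+\delta)=q(b+\delta)^2.$$

Thus $G(\delta)\sim(9q/16)^{1/3}\delta^{4/3}$ as $\delta\to0$.

Since $J^*$ is concave and $J\le f/4$ for every design,

$$J^*(f)=\min_{0\le\delta\le1/2}\{G(\delta)+(\tfrac12-\delta)^2f\},\qquad G(0)=0.$$

The function $G$ is non-decreasing and positive for $\delta>0$, so the minimiser tends to zero with $f$. Minimising the leading terms gives $\delta\sim3f^3/(4q)$ and

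$$J^*(f)=\frac f4-\{1+o(1)\}\frac{3f^4}{16q}.$$

Substituting in $\operatorname{var}\hat\theta=\sigma_e^2/(KMJ^*)$ proves (c). ∎

## References

1. Hussey MA, Hughes JP. Design and analysis of stepped wedge cluster randomized trials. *Contemp Clin Trials* 2007; 28: 182–191.
2. Lawrie J, Carlin JB, Forbes AB. Optimal stepped wedge designs. *Stat Probab Lett* 2015; 99: 210–214.
3. Girling AJ, Hemming K. Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. *Stat Med* 2016; 35: 2149–2166.
4. Zhan Z, de Bock GH, van den Heuvel ER. Optimal unidirectional switch designs. *Stat Med* 2018; 37: 3573–3588.
5. Kasza J, Forbes AB. Information content of cluster-period cells in stepped wedge trials. *Biometrics* 2019; 75: 144–152.
6. Hooper R, Kasza J, Forbes A. The hunt for efficient, incomplete designs for stepped wedge trials with continuous recruitment and continuous outcome measures. *BMC Med Res Methodol* 2020; 20: 279.
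7. Rezaei-Darzi E, Grantham KL, Forbes AB, Kasza J. The impact of iterative removal of low-information cluster-period cells from a stepped wedge design. *BMC Med Res Methodol* 2023; 23: 160.
8. Rezaei-Darzi E, et al. Identifying less burdensome and more cost-efficient incomplete stepped wedge designs for continuous outcomes collected via repeated cross-sections. *Stat Med* 2025.
9. Watson SI, Girling A, Hemming K. Optimal study designs for cluster randomised trials: an overview of methods and results. arXiv:2303.07953, 2023.
10. Grantham KL, Forbes AB, Hooper R, Kasza J. The staircase cluster randomised trial design: a pragmatic alternative to the stepped wedge. *Stat Methods Med Res* 2024; 33: 24–41.
11. Pain S, Singh SP. Optimal cohort staircase designs. arXiv:2609.13740, 2026.
12. Hooper R, Girling A. Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637, 2026.
13. Elfving G. Optimum allocation in linear regression theory. *Ann Math Stat* 1952; 23: 255–262.
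14. Sagnol G. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *J Stat Plan Inference* 2011; 141: 1684–1708.
15. Fenton PC. A min-max theorem for sums of translates of a function. *J Math Anal Appl* 2000; 244: 214–222.
16. Farkas B, Nagy B, Révész SG. A minimax problem for sums of translates on the torus. arXiv:1512.09169.
17. Raudenbush SW. Statistical analysis and optimal design for cluster randomized trials. *Psychol Methods* 1997; 2: 173–185.
18. Hájek J. Linear estimation of the mean value of a stationary random process with convex correlation function. *Czechoslovak Math J* 1956; 6: 94–117.
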